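\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Realizing Finite Lattices as Equilibria of\\ Convex Public Goods Games on Regular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a binary networked public goods game with a common convex benefit, a common cost and no indifference, a player invests exactly when at least $k$ neighbors do. The pure equilibria form a lattice, and we ask which lattices occur on $d$-regular networks. For $2\le k\le d-1$ and $k\ne(d+1)/2$, we show that every finite lattice with at least two elements occurs, on infinitely many connected networks. For $k=(d+1)/2$, where equilibria come in complementary pairs, every such lattice occurs glued to its mirror image. In both cases, with $d$ and $k$ fixed, it is NP-complete to decide whether a non-unanimous equilibrium exists, and \#P-complete to count equilibria. These results hold for every $d$ when $|2k-d-1|\ge2$, and for all sufficiently large $d$ otherwise. For thresholds outside the range $2\le k\le d-1$, connected networks have only unanimous equilibria.
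\end{abstract}

\section{Introduction}

In a networked public goods game, each player decides whether to pay for something that also benefits her neighbors~\cite{BK}. When the benefit is convex, contributions reinforce each other, as they do when people join a protest or maintain a shared standard. Typically it is then an equilibrium for nobody to invest, and also for everybody to invest. The question is which other patterns of investment can persist.

Yu, Zhou, Brantingham and Vorobeychik~\cite{Yu} studied the computation of pure-strategy Nash equilibria (PSNEs) in binary networked public goods games (BNPGs). They call a PSNE \emph{non-trivial} if some players invest and some do not. They identify one class as tractable on arbitrary networks: fully homogeneous games with a strictly convex benefit. In such a game a player invests once the number of investing neighbors reaches a threshold $k$, and they propose to describe the non-trivial PSNEs by the $k$-core of the network. The $k$-core, however, gives only the largest PSNE. In the triangular prism with $k=2$ the core is the whole graph, and yet each triangle is a non-trivial PSNE. The structure of the equilibrium set therefore remains to be understood.

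We study this structure when the players are as alike as they can be in local terms: they have the same benefit, the same cost and the same degree $d$. We assume throughout that no player can be indifferent. By Tarski's theorem the PSNEs form a lattice. Our main result is a converse. If $2\le k\le d-1$ and $k\ne(d+1)/2$, then \emph{every} finite lattice with at least two elements is the lattice of PSNEs of infinitely many connected $d$-regular networks. For the at most two \emph{central} thresholds, those with $|2k-d-1|\le1$, we need $d\ge d_0$ for an absolute constant $d_0$. The degree does not depend on the lattice. So a single utility function and a single degree reproduce the equilibrium order of every finite supermodular game with more than one equilibrium.

At the majority threshold $k=(d+1)/2$, the complement of a PSNE is a PSNE, so some lattices are impossible. For $d\ge d_0$ we obtain every lattice glued to its mirror image.

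The same constructions show that detecting a non-trivial PSNE is NP-complete in all these cases. Hence the polynomial-time claim of~\cite{Yu} for non-trivial PSNEs cannot be recovered unless $\mathrm P=\mathrm{NP}$. For large $d$ we thus know, for every threshold, whether all lattices occur and how hard it is to detect a non-trivial PSNE. Table~\ref{tab} lists the results.

\subsection{Related Work}

The complexity of BNPGs has been studied in~\cite{YW,MD,GN,Gil,KS}, and on directed networks in~\cite{PP}. The classification of best-response patterns in~\cite{GN,Gil} counts only the all-zero profile as trivial, so convex games are easy there. We follow~\cite{Yu} in excluding both unanimous profiles. The lattice structure comes from Tarski~\cite{Tar}, and from Zhou~\cite{Zho} for general supermodular games. Morris~\cite{Mor} described equilibria of threshold games by cohesive sets, and Manshadi and Johari~\cite{MJ} related the largest equilibrium to cores.

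The closest results are in graph theory. A non-trivial PSNE on a $d$-regular graph is a partition into two parts of minimum degrees at least $k$ and $d+1-k$. Stiebitz~\cite{Sti} guarantees a partition when the two demands add up to at most $d-1$. Diwan~\cite{Diw} for girth at least five, and Ma and Yang~\cite{MY} for graphs without $4$-cycles, reach the sum $d+1$ when both demands are at least two.

At the majority threshold these are called \emph{internal} partitions, and detecting one in a general graph is NP-complete~\cite{BTV}. DeVos~\cite{DeV} asked whether, for each $d$, all but finitely many $d$-regular graphs have one. This holds for $d=3,4$~\cite{SD}, $d=6$~\cite{BL} and $d=5,8$~\cite{LZ}, so our results at the majority threshold need some lower bound on $d$. A recent preprint~\cite{Pre} refutes several related conjectures of Ban and Linial, including one on prescribed internal degrees. These works concern the existence of one partition, whereas we prescribe the whole ordered family. The two-element lattice gives a negative answer to DeVos's question for large odd $d$ (Corollary~\ref{cor}).

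We borrow four ideas. Representing a lattice by implications is classical. Spreading along a line is the contagion argument of~\cite{Mor}. Our hardness proof adapts paths that avoid forbidden pairs~\cite{GMO}. Spectral expansion was applied to majority dynamics in~\cite{MNT}.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
threshold & degree & lattices of PSNEs & non-trivial PSNE\\
\midrule
$k\le1$ or $k\ge d$ & any & at most two elements & none\\
$2\le k\le d-1$, not central & any & every $\LL$ & NP-complete\\
$k\in\{d/2,\ d/2+1\}$ & $d\ge d_0$ & every $\LL$ & NP-complete\\
$k=(d+1)/2$ & $d\ge d_0$ & the double of every $\LL$ & NP-complete\\
\bottomrule
\end{tabular}
\caption{Convex games without indifference on connected $d$-regular networks. Here $\LL$ is a finite lattice with at least two elements. In the last row other lattices may also occur.}
\label{tab}
\end{table}

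\section{Model}

The players are the vertices of a finite simple graph $G$. Player $i$ chooses $x_i\in\{0,1\}$. We say that she is \emph{on} if she invests ($x_i=1$) and \emph{off} otherwise. If $n_i$ of her neighbors are on, her utility is $g(x_i+n_i)-cx_i$. The function $g$ is non-decreasing and convex, so $\Delta g(n)=g(n+1)-g(n)$ is non-decreasing. As in~\cite{GN,Gil}, we exclude indifference: $c\ne\Delta g(n)$ for all $n$. There is then a threshold $k$ such that a profile $\bm x$ is a PSNE exactly when
\[
x_i=1\iff n_i\ge k\qquad\text{for every }i.
\]
Every $k$ arises, for instance from the strictly convex $g(n)=n^2$ with $c=2k$. Let $\Eq_k(G)$ be the set of PSNEs, ordered coordinatewise. The profiles $\bm0$ and $\bm1$ are \emph{trivial}.

\begin{proposition}\label{basic}
Let $G$ be connected and $d$-regular.
\begin{enumerate}
\item $\Eq_k(G)$ is a lattice, and it contains $\bm0$ and $\bm1$ if $1\le k\le d$.
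\item The map $\bm x\mapsto\bm1-\bm x$ is an order-reversing bijection from $\Eq_k(G)$ to $\Eq_{d+1-k}(G)$. In particular, $|\Eq_k(G)|$ is even if $2k=d+1$.
\item If $k\le1$ or $k\ge d$, every PSNE is trivial.
\end{enumerate}
\end{proposition}
\begin{proof}
The best-response map is monotone, so its fixed points form a lattice~\cite{Tar}. The second claim holds because $n_i<k$ is equivalent to $d-n_i\ge d+1-k$. If $k\le1$, all neighbors of an on player are on. The case $k\ge d$ follows by complementing.
\end{proof}

\begin{defn}
The \emph{proper part} of a finite lattice $\LL$ is $\LL$ without its least and greatest elements. The \emph{double} $\LL^\pm$ is the lattice whose proper part consists of the proper part of $\LL$ and an order-reversed copy of it, with no comparabilities between the two.
\end{defn}

Recall that $k$ is \emph{central} if $|2k-d-1|\le1$. Let $d_0$ be the absolute constant of Proposition~\ref{transfer}. Call $(d,k)$ \emph{admissible} if $2\le k\le d-1$ and either $k$ is not central or $d\ge d_0$.

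\begin{theorem}\label{main}
Let $(d,k)$ be admissible, and let $\LL$ be a finite lattice with at least two elements. There are infinitely many connected $d$-regular graphs $G$ such that $\Eq_k(G)\cong\LL$ if $2k\ne d+1$, and $\Eq_k(G)\cong\LL^\pm$ if $2k=d+1$.
\end{theorem}

\begin{theorem}\label{hard}
Fix an admissible pair $(d,k)$. On connected $d$-regular graphs, deciding whether a non-trivial PSNE exists is NP-complete, and counting PSNEs is \#P-complete.
\end{theorem}

For odd $d$, an internal partition is a complementary pair of non-trivial PSNEs at the majority threshold. A totally ordered $\LL$ with $m+2$ elements gives the following.

\begin{corollary}\label{cor}
For every odd $d\ge d_0$ and every $m\ge0$, infinitely many connected $d$-regular graphs have exactly $m$ internal partitions.
\end{corollary}

By Proposition~\ref{basic}(2) it suffices to prove both theorems for $2k\le d+1$. Section~\ref{sec:far} treats $d\ge2k+1$, and Section~\ref{sec:central} treats $d\in\{2k-1,2k\}$. Both use a consequence of Dirac's theorem, applied to the complement graph:
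\begin{itemize}
\item[(D)] In a graph of maximum degree at most $d$, any set of even size at least $2d+2$ has a perfect matching made of non-edges.
\end{itemize}

\section{Non-Central Thresholds}\label{sec:far}

In this section $k\ge2$ and $d\ge2k+1$. Put $r=\lfloor(d-1)/2\rfloor\ge k$. We first build a large group of players who always act together, and then use such groups as Boolean variables.

\subsection{Games on Cells}

A \emph{cell} is built on a long row of vertices $1,\dots,N$. The first $r+1$ and the last $r+1$ vertices are its two \emph{ends}, and the rest is its \emph{body}. Fix $d$ consecutive body vertices, the \emph{anchor}.
\begin{itemize}
\item If $d=2r+1$, join all pairs at distance at most $r$, and add one vertex, the hub, adjacent to the anchor. The body vertices outside the anchor are \emph{ports}.
\item If $d=2r+2$, join all pairs at distance at most $r+1$. Then delete a matching of edges of length $r+1$ among the body vertices outside the anchor. Its endpoints are the \emph{ports}.
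\end{itemize}
By taking $N$ large we get as many ports as we need. Each port is one edge short of degree $d$, and it will receive at most one further edge. Vertex $i$ of the left end is $r+2-i$ edges short. We choose $k$ \emph{inputs} $w_1,\dots,w_k$ outside the cell and join $i$ to $w_j$ for $1\le i\le j\le k$. The edges still missing at this end go to distinct ports of the same cell, far from the ends. The right end is treated symmetrically, with its own inputs.

\begin{lemma}\label{cell}
All vertices of a cell are best responding if and only if the cell is unanimous and is on whenever all $k$ inputs of one end are on.
\end{lemma}
\begin{proof}
($\Leftarrow$) In an on cell every vertex has at least $r\ge k$ on neighbors. In an off cell a port has at most one on neighbor, an end vertex has at most $k-1$, and other vertices have none.

($\Rightarrow$) If $r$ consecutive vertices are on, so is the next one on either side, and hence the whole cell is on. Assume that this does not happen. We show that the cell is off.

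Let $p,p'$ be consecutive anchor vertices. Only one vertex of the closed neighborhood of $p$ lies outside that of $p'$. If $p$ were on and $p'$ off, we would get $n_{p'}\ge n_p\ge k$. So the anchor is unanimous, and therefore off, as is the hub.

Suppose that $p$ is the first on body vertex to the right of the anchor. It has at most one neighbor farther away than $r+1$, so it has at least $k-1$ on neighbors in $\{p+1,\dots,p+r+1\}$. Thus $\{p,\dots,p+r+1\}$ contains $k$ on vertices. Each of $p+1,\dots,p+r$ is adjacent to all other vertices of this interval, so all $r$ of them are on, contrary to our assumption. The left side is symmetric, so the body is off.

Suppose that $j\ge1$ vertices of the left end are on. The end is a clique that is not entirely on, so $j<k$. Its last on vertex $i$ satisfies $i\ge j$ and needs at least $k-j+1$ on inputs among $w_i,\dots,w_k$. Hence $i=j$ and $w_j,\dots,w_k$ are on. Then vertex $j+1$ is off but has $j+(k-j)$ on neighbors, a contradiction. The right end is symmetric. Finally, the outermost vertex of an end sees all its inputs, so they are not all on.
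\end{proof}

Let $X,Y,Z$ be cells, not necessarily distinct. One end of $Z$ can impose the \emph{rule} ``if $X$ and $Y$ are on, then $Z$ is on'', as follows. Its inputs are $k$ new vertices. Join $w_1$ to $k$ ports of $X$ and each other $w_j$ to $k$ ports of $Y$. Then raise the degree of each $w_j$ to $d$ with edges to ports of $Z$. Each input now has at least $d-k>k$ neighbors in $Z$. In a PSNE, therefore, $w_1$ is on exactly when $X$ or $Z$ is, and the other inputs are on exactly when $Y$ or $Z$ is. So the condition of Lemma~\ref{cell} at this end is the rule, and the inputs are monotone functions of the cells.

A \emph{ring} is a cyclic list of cells in which the left end of each cell imposes ``if the previous cell is on, then this one is on''. A ring is unanimous in every PSNE, and its right ends remain available.

In the constructions below, only unused ports end up with degree less than $d$. To \emph{complete} the graph, we first connect the cells by edges between unused ports. If $d$ is odd, we lengthen a cell if necessary to make the number of vertices even. The number of unused ports is then even, and we match them by (D). The result is connected and $d$-regular. By Lemma~\ref{cell}, completion does not change the lattice of PSNEs.

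\subsection{Realizing a Lattice}

\begin{proposition}\label{farlattice}
Theorem~\ref{main} holds for $d\ge2k+1$.
\end{proposition}
\begin{proof}
Let $\LL'$ be $\LL$ without its least element. For every $z\in\LL'$ take a ring with one cell for each pair $(x,y)\in\LL'\times\LL'$ with $z\le x\vee y$. The right end of that cell imposes that it is on if the rings of $x$ and $y$ are on. By Lemma~\ref{cell}, the PSNEs are order-isomorphic to the sets $S\subseteq\LL'$ that contain every $z\in\LL'$ with $z\le x\vee y$ for some $x,y\in S$. These are exactly the sets $\{z\in\LL':z\le\ell\}$ for $\ell\in\LL$. Now complete the graph. Longer cells give infinitely many examples.
\end{proof}

\subsection{Existence of Non-Trivial PSNE}

\begin{proposition}\label{farsat}
Fix $k\ge2$ and $d\ge2k+1$. From a 3-CNF formula with $m$ satisfying assignments one can compute, in polynomial time, a connected $d$-regular graph with exactly $m$ non-trivial PSNEs.
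\end{proposition}
\begin{proof}
We first define a graph $\Gamma$. A \emph{stage} consists of two \emph{junctions} joined by parallel paths, its \emph{branches}. Each variable has a stage with two branches, one per truth value. Each clause has a stage with three branches, where branch $j$ means that literal $j$ is the first true literal of the clause. Arrange the stages cyclically, and join the second junction of each stage to the first junction of the next by a path of length two.

Two branches \emph{conflict} if they belong to the same stage, or if one is a clause branch and the other is a variable branch that contradicts it. Conflict-free choices of one branch per stage correspond bijectively to satisfying assignments. Give each branch at least two interior vertices, including a private one for each of its conflicts.

Replace each vertex of $\Gamma$ by a clique on $k-1$ vertices and each edge by a perfect matching. Add a ring $Z$ with one cell per conflict. The inputs of the right end of that cell are the clique of one private vertex and a single vertex from the clique of the other. Raise the degrees of all clique vertices to $d$ with edges to ports of $Z$, and complete the graph.

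Consider a PSNE. A vertex in a non-junction clique has exactly $k$ neighbors outside $Z$. If $Z$ is on, all these vertices are on, since $d-k>k$. Each junction vertex then has at least $d-k+2$ on neighbors, so the PSNE is $\bm1$.

Now let $Z$ be off. If a vertex in a non-junction clique is on, so are all $k$ of its neighbors outside $Z$. Hence its whole clique and both adjacent cliques are on. An on vertex in a junction clique has at least two on neighbors in non-junction cliques. So the on vertices form whole cliques, a path whose interior meets them is entirely on, and an on junction lies on at least two on paths. By Lemma~\ref{cell}, no two conflicting branches are on. A nonzero PSNE therefore goes around all stages and uses exactly one branch in each.

Conversely, every conflict-free choice gives a PSNE with $Z$ off. Each chosen vertex has $k$ on neighbors, every other clique vertex has at most one, and Lemma~\ref{cell} covers the cells.
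\end{proof}

\section{Central Thresholds}\label{sec:central}

Cells do not work when $d\le2k$. A player who switches on then never increases the number of edges leaving the on set, so a small seed cannot take over a region with many ports. We instead embed a game with threshold $2$ into a much larger network.

A \emph{marked graph} is a graph $H$ of maximum degree at most $5$ with $\bm1\in\Eq_2(H)$, together with distinct vertices $\alpha,\beta$ such that $\bm x\in\Eq_2(H)$ is non-trivial exactly when $x_\alpha=1$ and $x_\beta=0$.

\begin{proposition}\label{transfer}
There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and $d\in\{2k-1,2k\}$, and let $H$ be a marked graph. There are infinitely many connected $d$-regular graphs $G$ with $\Eq_k(G)\cong\Eq_2(H)$ if $d=2k$, and $\Eq_k(G)\cong\Eq_2(H)^\pm$ if $d=2k-1$. For fixed $d$, one of them can be computed from $H$ in polynomial time.
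\end{proposition}

The network consists of large blocks of players. The difficulty is to exclude equilibria in which a block is divided in some uncontrolled way. We use pairs of blocks that can avoid unanimity only by taking opposite actions. A much smaller \emph{sensor} sees both blocks equally, so it then receives no net influence. If the sensor is unanimous, it tips the pair into unanimity. A divided pair thus needs a divided sensor, and this requirement passes down to a set of players with identical neighborhoods, who cannot be divided. A second attachment, the \emph{driver}, decides which block of the pair invests. It is made unanimous by the same mechanism, recursively.

\subsection{Games on Blocks}

Fix the constants
\[
R=10^4,\qquad t=R^{-4}/100,\qquad \gamma=2R^{-6},\qquad \zeta=R^{-11},\qquad \eta=R^{-18}.
\]
Note that $t/R=50\gamma$. A \emph{template} is a finite set of \emph{blocks} with symmetric weights $W_{ij}\ge0$, where $W_{ii}>0$ is allowed. Some blocks are designated as \emph{tips}. For a vector $\bm m$ with entries in $[-1,1]$, put
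\[
\vol_i=\sum_jW_{ij},\qquad F_i=\sum_jW_{ij}m_j,\qquad h_i=F_i/\vol_i.
\]
Later $m_i$ will be the average of $2x-1$ over block $i$. Block $i$ is \emph{high} if $m_i\ge1-\eta$ and \emph{low} if $m_i\le-1+\eta$.

\begin{defn}
The vector $\bm m$ is a \emph{state} if every block with $h_i>\eta$ is high, every block with $h_i<-\eta$ is low, and every tip has $m_i=\pm1$.
\end{defn}

The negative of a state is a state. So every statement below has a mirror image, which we use freely.

\paragraph{Components.}
Our template is a rooted tree of \emph{components}. Each has a \emph{head} of one or two blocks, and its \emph{output} is the average of $\bm m$ over the head. A component is high (low) if all its head blocks are, and it is \emph{polarized} if it is high or low. For a head $(A,B)$ we write
\[
u=(m_A+m_B)/2,\qquad v=(m_A-m_B)/2.
\]
The component is \emph{split} if $A$ is high and $B$ is low. In that case $|u|\le\eta/2$ and $v\ge1-\eta$.

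A parent always has two head blocks, and we mark its quantities with a hat. We say that the parent \emph{contributes} $p\hat u+q\hat v$ to $F_i$ when $W_{i\hat A}=(p+q)/2$ and $W_{i\hat B}=(p-q)/2$. Let $\omega$ be the total weight between a component and its parent. A child is its parent's \emph{sensor} or \emph{driver}, and this determines its gain $\Lambda$ and its signal $y$:
\[
\text{sensor: }\ \Lambda=R^6,\ \ y=\hat u;\qquad\quad
\text{driver: }\ \Lambda=R,\ \ y=\hat u+(3t/\hat\kappa)\hat v,
\]
where $\kappa$ is defined below. The root has $\Lambda=R$ and $y=0$. Put $\theta=\Lambda y$ and $\tau=2t/\Lambda$. There are four kinds of component. Weights that are not listed are zero.

\begin{description}
\item[Seed.] It has one head block $X$ and a tip $T$, with $W_{XT}=\tau$. The parent contributes $(1-\tau)y$. So $\omega=1-\tau$, $\vol_X=1$ and
\begin{equation}\label{seed}
h_X=(1-\tau)y+\tau m_T.
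\end{equation}
\item[Lock.] It is a sensor with head $(A,B)$ and tips $T_1,T_2$. Each head block has weight $\tau$ to $T_1$ and $\tau/2$ to $T_2$. The parent contributes $(1-3\tau)y/2$ to $F_A$ and $(1-3\tau)y/2-\tau\hat v$ to $F_B$. So $\omega=1-3\tau$, $\vol_A=\vol_B=1/2$ and
\begin{equation}\label{lock}
h_A=(1-3\tau)y+\tau(2m_{T_1}+m_{T_2}),\qquad h_B=h_A-2\tau\hat v.
\end{equation}
\item[Link of scale $\sigma$.] It is a sensor with head $(A,B)$, and it has a sensor of its own. We set $W_{AA}=W_{AB}=W_{BB}=\sigma/4$ and $\omega=\Lambda\sigma$. The parent contributes $\omega(y+\tau\hat v)/2$ to $F_A$ and $\omega(y-\tau\hat v)/2$ to $F_B$.
\item[Tower of scale $\sigma$.] It is a driver or the root, with head $(A,B)$, and it has a driver and a sensor of its own. Let $\kappa$ be the $\omega$ of its driver divided by $\sigma$, and set
\[
W_{AA}=\tfrac\sigma4(1-2\kappa-t),\qquad W_{AB}=\tfrac\sigma4(1+t),\qquad W_{BB}=\tfrac\sigma4(1+2\kappa-t).
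\]
Unless it is the root, $\omega=\Lambda\sigma$ and the parent contributes $\omega y/2$ to both $F_A$ and $F_B$.
\end{description}
For every tip, $h_T$ equals the output of its component.

\paragraph{The template.}
A \emph{chain} of length $0$ is a seed or a lock. A chain of length $j\ge1$ is a link of scale $R^{7j-6}$ whose sensor is a chain of length $j-1$, so it has $\omega=R^{7j}$. The \emph{levels} are the positive integers congruent to $1$ or $4$ modulo $7$. The tower of level $\ell$ has scale $R^\ell$, and its sensor is a chain of length $\lfloor\ell/7\rfloor$. Its driver is the tower of the preceding level, or a seed if $\ell=1$.

For a level $K\ge8$, the template $\mathcal T_K$ has the tower of level $K$ as its root. The root's chain ends in a lock, and all other chains end in seeds.

For a link or a tower, let $\eps$ be the $\omega$ of its sensor divided by $\sigma$. The choice of scales gives
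\[
50t\le\eps\le1/R,\qquad 50t\le\kappa\le1/R.
\]
In particular, all weights are nonnegative. Let $s$ and $f$ be the outputs of the sensor and the driver, and define
\begin{align*}
\text{link:}\quad &P=u+\eps s+\theta, & Q&=2t\hat v,\\
\text{tower:}\quad &P=u+\kappa(f-v)+\eps s+\theta, & Q&=3tf-tv-\kappa u.
\end{align*}
Substituting the weights shows that $2F_A/\sigma$ and $2F_B/\sigma$ equal $P+Q$ and $P-Q$ up to an error of at most $4\eps tR^{-6}<\zeta/2$. The error comes from the $\hat v$ terms in the definition of the sensor. Since $\vol_A,\vol_B\le R^6\sigma$ and $2R^6\eta<\zeta/2$, every state satisfies
\begin{equation}\label{rule}
\begin{gathered}
A\text{ is high if }P+Q>\zeta\text{ and low if }P+Q<-\zeta,\\
B\text{ is high if }P-Q>\zeta\text{ and low if }P-Q<-\zeta.
\end{gathered}
\end{equation}
We record two consequences:
\begin{align}
&\text{if $Q>\zeta$, then $A$ is high or $B$ is low;}\label{order}\\
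&\text{if $A$ is not low and $B$ is not high, then }|P|\le Q+\zeta\text{, and so }Q\ge-\zeta.\label{gap}
\end{align}

\subsection{States of the Template}

Throughout this subsection we fix a state of $\mathcal T_K$.

\begin{lemma}\label{respond}
A component is high if (a) $\theta\ge2$, or if (b) $\theta\ge0$ and its output is at least $\gamma$. For links and towers, (b) holds with $\theta\ge-t$ in place of $\theta\ge0$.
\end{lemma}
\begin{proof}
We use induction from the leaves. For a seed or a lock we apply \eqref{seed} or \eqref{lock}. In case (a), each head block has $h\ge1/\Lambda-5\tau>\eta$. In case (b), the tips equal $1$ because $\gamma>\eta$, so each head block has $h\ge\tau>\eta$.

For a link or a tower, (a) follows from \eqref{rule} and $|P-\theta|+|Q|<3/2$. For (b), let $\theta\ge-t$ and $u\ge\gamma$. The sensor is high by (a), since $R^6u\ge2$. Thus $\eps s\ge49t$. For a link, $P-|Q|\ge46t$ and we are done.

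Suppose that a tower is not high. Then $P-|Q|\le\zeta$. As $|Q|\le4t+\kappa u$, we get $\kappa(v-f)\ge(1-\kappa)u+40t$, and hence
\begin{equation}\label{vf}
v-f\ge u+40tR.
\end{equation}
Since $f\ge-1$, it follows that $A$ is not low and $B$ is not high. By \eqref{gap}, $v\le3f+\zeta/t$. Together with \eqref{vf} this gives $2f\ge40tR-\zeta/t$, so $f>\gamma$ and $v>0$. The driver thus has a positive signal and an output above $\gamma$, so it is high by induction. Now \eqref{vf} gives $v>1$, which is impossible.
\end{proof}

If a component is high, its tips equal $1$ and its children have signals at least $1-\eta$. By Lemma~\ref{respond}(a), \emph{all blocks of a high component and of its descendants are high}. Also, \emph{a link or tower that is not polarized and has $|\theta|\le t$ satisfies $|u|<\gamma$}. The next lemma passes the failure to polarize from a component to its sensor.

\begin{lemma}\label{well}
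Suppose that a link or tower is not polarized, that $|\theta|\le t$, and that
\[
|P-\eps s-\theta|+|Q-2t|\le t/2.
\]
Then it is split, and its sensor is not polarized.
\end{lemma}
\begin{proof}
By \eqref{order}, $A$ is high or $B$ is low. As $|u|<\gamma$, we have $m_A>0>m_B$. By \eqref{gap}, $|\eps s|<4t$. So $|s|<1/10$, and the sensor is not polarized.

If $u\ge0$, Lemma~\ref{respond}(b) for the sensor gives $s<\gamma$. Then $P-Q\le\gamma-t/2<-\zeta$, so $B$ is low. Since $m_A\ge-m_B$, block $A$ is high. If $u\le0$, we get $s>-\gamma$ in the same way. Then $P+Q>\zeta$, so $A$ is high, and $B$ is low since $m_B\le-m_A$.
\end{proof}

\begin{lemma}\label{chain}
Suppose that a tower is split and its sensor is not polarized. Then its chain ends in the lock, all components of the chain are split, and $(m_{T_1},m_{T_2})=(1,-1)$.
\end{lemma}
\begin{proof}
We go down the chain, maintaining that the current component is not polarized and has a split parent. So $|y|\le\eta/2$, $|\theta|\le t$ and $\hat v\ge1-\eta$. For a link, $|P-\eps s-\theta|=|u|<\gamma$ and $|Q-2t|\le2t\eta$, so Lemma~\ref{well} lets us continue. A seed would be polarized by \eqref{seed}, so the chain cannot end in one.

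For the lock, \eqref{lock} shows that $(h_A,h_B)$ is within $\eta$ of $\tau(z,z-2)$ in each coordinate, where $z=2m_{T_1}+m_{T_2}\in\{\pm1,\pm3\}$. The lock is polarized unless $z=1$, and for $z=1$ it is split.
\end{proof}

\begin{lemma}\label{driver}
Every driver with $|\theta|\le t$ is polarized. If the root is not polarized, then, after possibly negating the state, its driver is high, it is split, and its sensor is not polarized.
\end{lemma}
\begin{proof}
A seed with $|\theta|\le t$ has $|y|\le\tau/2$, so it is polarized by \eqref{seed}. We proceed by induction on the level. Consider a tower with $|\theta|\le t$ that is not polarized, so that $|u|<\gamma$. Let $y'=u+3tv/\kappa$ be the signal of its driver.

Suppose that the driver is not polarized. By induction $|y'|>t/R=50\gamma$, and by symmetry we may assume $y'>50\gamma$. Lemma~\ref{respond}(b) gives $f<\gamma$. Also $v>49\gamma$, so $m_A>0>m_B$. By \eqref{gap}, $tv\le3t\gamma+\kappa\gamma+\zeta$. Therefore
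\[
y'\le\gamma+\frac{9t}{\kappa}\gamma+3\gamma+\frac{3\zeta}{\kappa}<5\gamma,
\]
a contradiction.

So the driver is polarized, and we may assume that it is high. Then $Q\ge3t(1-\eta)-t-\kappa\gamma>\zeta$. By \eqref{order} and $|u|<\gamma$, we get $v\ge1-2\gamma$. Hence $|P-\eps s-\theta|\le2\gamma$ and $|Q-2t|\le\gamma$. By Lemma~\ref{well}, the tower is split and its sensor is not polarized. By Lemma~\ref{chain}, its chain ends in the lock, so the tower is the root. This proves both claims.
\end{proof}

Define a sign vector $\bm\pi$ on the blocks. It is $-1$ on $T_2$ and on the $B$ blocks of the root and of the components of the root's chain. It is $+1$ on all other blocks. The four \emph{patterns} are $\bm\pi$, $-\bm\pi$ and the two constant sign vectors. Put $\mu=t/(2R^6)$, and note that $\mu>4\eta$.

\begin{proposition}\label{patterns}
Every state is within $\eta$ of a pattern in each coordinate. If $\bm m$ is a pattern, then $m_ih_i\ge\mu$ for every block $i$, except for $T_1$ and $T_2$ when $\bm m=\pm\bm\pi$.
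\end{proposition}
\begin{proof}
If the root is polarized, all blocks are high or all are low. Otherwise Lemmas~\ref{driver} and~\ref{chain} give $\pm\bm\pi$.

In a constant pattern $m_ih_i=1$. In $\bm\pi$, the root and the links of its chain have $P=0$ and $Q=2t$, so their blocks have $m_ih_i\ge(2t-\zeta)/(2R^6)\ge\mu$. The head blocks of the lock have $m_ih_i=\tau\ge\mu$. The root's driver is a tower with positive signal, so its head blocks have $F_i\ge\sigma/3$ and $h_i\ge1/(3R^6)\ge\mu$. All remaining blocks other than $T_1,T_2$ have $h_i=1$.
\end{proof}

\subsection{Games on Regular Graphs}

We use the following fact about expanders. For every $\lambda>0$, every sufficiently large even $\Delta$ and every $N\ge2\Delta$, there is a $\Delta$-regular graph on $N$ vertices whose eigenvalues, apart from the largest, are at most $\lambda\Delta$ in absolute value. Indeed, a random regular graph achieves $O(\sqrt\Delta)$ with high probability, by~\cite{CGJ} for $\Delta\le N^{2/3}$ and by~\cite{TY} for $N^{2/3}\le\Delta\le N/2$. For fixed $\Delta$ such graphs can be found in time polynomial in $N$: Alon~\cite{Alo} constructs graphs with the bound $2\sqrt{\Delta-1}+1$ for all large $N$, which leaves finitely many cases. We take $\lambda=\eta^2$.

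The ratios $w_{ij}=W_{ij}/\vol_i$ lie in a finite set of rationals that does not depend on $K$. Each $\vol_i$ is a nonnegative power of $R$ times a member of another such set. So there is an absolute integer $M$ for which $M\vol_i$, $Mw_{ij}$ and $M\vol_j/w_{ij}$ are integers whenever $w_{ij}>0$. Fix $\Delta$ as above and divisible by $M$. Let $D$ be the largest multiple of $2M\Delta$ that is less than $d$, and put $\rho=d-D$, so that $1\le\rho\le2M\Delta$. Choose $d_0$ so that $\rho<\eta D/4$ for all $d\ge d_0$.

We turn $\mathcal T_K$ into a graph $G_0$. Block $i$ becomes a set of $D\vol_i$ vertices, an even number. Each tip is joined completely to the head of its component, which has $D$ vertices. For every other pair $\{i,j\}$ with $W_{ij}>0$, including $i=j$, put $N=\Delta\vol_i\vol_j/W_{ij}$. One of the two blocks belongs to a link or a tower and has volume at least $2$, so $N\ge2\Delta$. Divide each of the two blocks into $N$ equal parts, indexed by the vertices of an expander. Join a part of block $i$ completely to a part of block $j$ when their indices are adjacent.

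Every vertex of block $i$ now has $Dw_{ij}$ neighbors in block $j$, so $G_0$ is $D$-regular. It is connected, because the root blocks induce connected graphs and the template is connected. Moreover:
\begin{itemize}
\item[(E)] Take a function of mean zero on block $j$, and assign to each vertex of block $i$ the average over its neighbors in block $j$. The root mean square of the result is at most $\lambda$ times that of the function.
\end{itemize}
This holds because averaging within parts does not increase the root mean square. We identify a pattern with the profile of $G_0$ in which the positive blocks are on.

\begin{lemma}\label{exact}
Let $d\ge d_0$ and $d\in\{2k-1,2k\}$. Let $G$ be a $d$-regular graph that contains $G_0$ and in which the vertices of each tip have identical neighborhoods. Then every PSNE of $G$ agrees on $G_0$ with a pattern. Conversely, if a profile agrees on $G_0$ with a pattern, all vertices of $G_0$ are best responding, except possibly those of $T_1$ and $T_2$ in $\pm\bm\pi$.
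\end{lemma}
\begin{proof}
Give each vertex the sign $2x-1$. Since $d\in\{2k-1,2k\}$, a player's best response is on if the signs of her neighbors have positive sum, and off if the sum is negative. At a vertex of $G_0$, the edges outside $G_0$ change this sum by at most $\rho$. As $\rho<\mu D$, the converse follows from Proposition~\ref{patterns}.

Given a PSNE, let $m_i$ be the average sign in block $i$. Vertices with identical neighborhoods have the same unique best response, so tips have $m_i=\pm1$. By (E) and the triangle inequality, the average sign over the $G_0$-neighbors of a vertex in block $i$ differs from $h_i$ by at most $\lambda$ in root mean square. So it differs by more than $\eta/2$ on at most a fraction $4\lambda^2/\eta^2\le\eta/2$ of the block. If $h_i>\eta$, all other vertices of the block are on, because $\eta D/2>\rho$, and the block is high. The case $h_i<-\eta$ is symmetric. Thus $\bm m$ is a state, and it is within $\eta$ of a pattern.

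Let $U$ be the set of vertices of $G_0$ that disagree with this pattern. It has density $p_i\le\eta/2$ in block $i$, and it avoids the tips. By Proposition~\ref{patterns}, a vertex of $U$ can be best responding only if it has at least $(\mu D-\rho)/2\ge\mu D/4$ neighbors in $U$ within $G_0$. On the other hand, by (E), the sum of the degrees of the subgraph of $G_0$ induced by $U$ is at most
\[
\sum_{i,j}D^2W_{ij}\bigl(p_ip_j+\lambda\sqrt{p_ip_j}\bigr)
\le\eta D^2\sum_{i,j}W_{ij}\frac{p_i+p_j}{2}=\eta D|U|.
\]
Since $\mu>4\eta$, the set $U$ is empty.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{transfer}]
Let $A$ and $B$ be the root blocks, so that $A$ is on and $B$ is off in $\bm\pi$. A \emph{follower of $A$} is a new vertex of degree $d$ that is joined completely to at most one tip and has all its other neighbors in $A$. Tips have fewer than $d/4$ vertices, so a follower's best response is to copy $A$ whenever $A$ is unanimous. Followers of $B$ are defined in the same way. We extend $G_0$ in three steps.
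\begin{enumerate}
\item Add $H$. Join $\alpha$ completely to $T_1$ and $\beta$ completely to $T_2$. Give each vertex of $H$ further edges to $A$ until it has exactly $k-2$ neighbors in $A\cup T_1$, and then edges to $B$ until its degree is $d$.
\item Give each of $T_1$ and $T_2$ exactly $k-1-D/2$ followers of $A$ and $d-k-D/2$ followers of $B$. Both numbers are nonnegative, because $D$ is even and less than $d$. Give every other tip $\rho$ followers of $A$. All tip vertices now have degree $d$.
\item If the number of vertices is odd, add a follower of $A$ that is joined to no tip.
\end{enumerate}
There are at most $K+2$ tips, while $|A|,|B|\ge DR^K/3$. So for every large level $K$, these steps can use each vertex of $A\cup B$ at most once and leave at least half of $A$ unused. Every non-tip vertex of $G_0$ is then $\rho$ or $\rho-1$ edges short. The total shortage and the number of these vertices are both even, so the number that are $\rho$ short is even. Match the latter by (D), and then apply (D) another $\rho-1$ times to all non-tip vertices of $G_0$.

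The result $G$ is connected and $d$-regular, and Lemma~\ref{exact} applies to it. Letting $K$ grow gives infinitely many graphs. The least suitable $K$ gives a graph of size polynomial in $|H|$, which can be computed in polynomial time.

It remains to list the PSNEs that extend each pattern. In every case the followers are determined. A vertex of $H$ has at least $d-5$ neighbors in $G_0$, so the constant patterns extend exactly to $\bm0$ and $\bm1$.

In $\bm\pi$, each vertex of $H$ has exactly $k-2$ on neighbors outside $H$. So the vertices of $H$ are all best responding exactly when they form a profile $\bm x\in\Eq_2(H)$. A vertex of $T_1$ is on and has $k-1+x_\alpha$ on neighbors. A vertex of $T_2$ is off and has $k-1+x_\beta$ on neighbors. Both are best responding exactly when $x_\alpha=1$ and $x_\beta=0$. So the PSNEs extending $\bm\pi$ are order-isomorphic to the proper part of $\Eq_2(H)$.

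In $-\bm\pi$, a vertex of $T_1$ is off and has at least $D/2+(d-k-D/2)=d-k$ on neighbors. If $d=2k$, no PSNE extends $-\bm\pi$. If $d=2k-1$, the PSNEs extending $-\bm\pi$ are the complements of those extending $\bm\pi$, by Proposition~\ref{basic}(2). Members of the two families are incomparable, as their values on $A$ and $B$ show.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Propositions~\ref{farlattice} and~\ref{transfer}, it suffices to find a marked graph $H$ with $\Eq_2(H)\cong\LL$. Take the graph of Proposition~\ref{farlattice} for $(d,k)=(5,2)$, before completion.

For nonempty $S\subseteq\LL'$ we define a rooted tree recursively. If $S=\{z\}$, it is an unused port in the ring of $z$. Otherwise divide $S$ into two nonempty parts, build two fresh trees for each part, and join their four roots to a new root. By induction, in a PSNE the root is on exactly when some ring in $S$ is on: its children contribute $0$, $2$ or $4$ on neighbors, and its parent at most one. By Lemma~\ref{cell}, adding the tree does not change the lattice of PSNEs.

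Add the tree for $S=\LL'$ and let $\alpha$ be its root. Let $\beta\ne\alpha$ be a cell vertex in the ring of the greatest element. Then $\alpha$ is off only in $\bm0$, and $\beta$ is on only in $\bm1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
A profile can be checked in polynomial time, so the problems are in NP and \#P. We reduce from \textsc{3SAT} and \#\textsc{3SAT}. For $d\ge2k+1$ we use Proposition~\ref{farsat}. Its graph for $(d,k)=(5,2)$ is marked, with a junction as $\alpha$ and a cell vertex as $\beta$. If the formula has $m$ satisfying assignments, Proposition~\ref{transfer} turns this graph into one with $m$ non-trivial PSNEs when $d=2k$, and with $2m$ when $d=2k-1$.
\end{proof}

\section{Conclusion}

Convexity makes the largest and smallest equilibria of a public goods game easy to find. For admissible $(d,k)$ other than the majority threshold, it imposes no order structure between them beyond Tarski's theorem, even when all players have the same utility and degree. For all admissible $(d,k)$, deciding whether anything lies between them is NP-complete.

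Three questions remain. Our constant $d_0$ is enormous, and we do not know the least degree at which the central thresholds become universal. We have not treated costs that make players indifferent. Finally, at the majority threshold the PSNEs always form an orthocomplemented lattice. We have realized the doubles $\LL^\pm$, and we do not know whether every finite orthocomplemented lattice occurs.

\begin{thebibliography}{99}\small
\bibitem{Alo} N. Alon. Explicit expanders of every degree and size. \emph{Combinatorica} 41, 2021.
\bibitem{BL} A. Ban and N. Linial. Internal partitions of regular graphs. \emph{J. Graph Theory} 83, 2016.
\bibitem{BTV} C. Bazgan, Z. Tuza and D. Vanderpooten. The satisfactory partition problem. \emph{Discrete Appl. Math.} 154, 2006.
\bibitem{BK} Y. Bramoull\'e and R. Kranton. Public goods in networks. \emph{J. Econ. Theory} 135, 2007.
\bibitem{CGJ} N. Cook, L. Goldstein and T. Johnson. Size biased couplings and the spectral gap for random regular graphs. \emph{Ann. Probab.} 46, 2018.
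\bibitem{DeV} M. DeVos. Friendly partitions. Open Problem Garden, 2009.
\bibitem{Diw} A. Diwan. Decomposing graphs with girth at least five under degree constraints. \emph{J. Graph Theory} 33, 2000.
\bibitem{GMO} H. Gabow, S. Maheshwari and L. Osterweil. On two problems in the generation of program test paths. \emph{IEEE Trans. Software Eng.} 2, 1976.
\bibitem{Gil} M. Gilboa. A characterization of complexity in public goods games. arXiv:2301.11580.
\bibitem{GN} M. Gilboa and N. Nisan. Complexity of public goods games on graphs. arXiv:2207.04238.
\bibitem{KS} M. Klimm and M. Stahlberg. Complexity of equilibria in binary public goods games on undirected graphs. In \emph{EC}, 2023.
\bibitem{LZ} S. Lin and Q. Zeng. Internal partitions of $5$-regular and $8$-regular graphs. arXiv:2610.19014.
\bibitem{MY} J. Ma and T. Yang. Decomposing $C_4$-free graphs under degree constraints. \emph{J. Graph Theory} 90, 2019.
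\bibitem{MD} A. Maiti and P. Dey. On parameterized complexity of binary networked public goods game. arXiv:2012.01880.
\bibitem{MJ} V. Manshadi and R. Johari. Supermodular network games. In \emph{Allerton}, 2009.
\bibitem{Mor} S. Morris. Contagion. \emph{Rev. Econ. Stud.} 67, 2000.
\bibitem{MNT} E. Mossel, J. Neeman and O. Tamuz. Majority dynamics and aggregation of information in social networks. \emph{Auton. Agents Multi-Agent Syst.} 28, 2014.
\bibitem{PP} C. Papadimitriou and B. Peng. Public goods games in directed networks. \emph{Games Econ. Behav.} 139, 2023.
\bibitem{Pre} \emph{Regular graphs without internal partitions or external bisections}. Preprint, arXiv:2612.27709.
\bibitem{SD} K. Shafique and R. Dutton. On satisfactory partitioning of graphs. \emph{Congr. Numer.}, 2002.
\bibitem{Sti} M. Stiebitz. Decomposing graphs under degree constraints. \emph{J. Graph Theory} 23, 1996.
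\bibitem{Tar} A. Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific J. Math.} 5, 1955.
\bibitem{TY} K. Tikhomirov and P. Youssef. The spectral gap of dense random regular graphs. \emph{Ann. Probab.} 47, 2019.
\bibitem{YW} Y. Yang and J. Wang. A refined study of the complexity of binary networked public goods games. arXiv:2012.02916.
\bibitem{Yu} S. Yu, K. Zhou, P. J. Brantingham and Y. Vorobeychik. Computing equilibria in binary networked public goods games. In \emph{AAAI}, 2020. arXiv:1911.05788.
\bibitem{Zho} L. Zhou. The set of Nash equilibria of a supermodular game is a complete lattice. \emph{Games Econ. Behav.} 7, 1994.
\end{thebibliography}

\end{document}
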